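\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\proba}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\indic}{\mathbb{I}}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Direct and Mediated Dependence of Extreme Events:\\ A Min-Cut Law for Monotone Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Directional tail dependence can indicate that the extremes of $X$ act on $Y$, but not whether they act directly or through observed mediators. We study this question when $Y$ is stochastically increasing in $X$ and in the mediators, the response being otherwise arbitrary. We construct a rank test, computed by maximum flows, that keeps its level in finite samples. The main result concerns linear and max-linear networks in which an exogenous $X$ drives all the mediators and the shocks have power-law densities with a common index. Let $r$ be the least number of other shocks that can reproduce the effect of $X$ on the mediators. In a linear network with generic positive weights, $r$ is a minimum vertex cut. Direct effects of fixed size on the $k=o(n)$ most extreme of $n$ observations are uniformly detectable if and only if $k/n^{1-1/r}\to\infty$. In an explicit range of thresholds above this transition, the smallest detectable effect has exact order $(k^r/n^{r-1})^{-1/(r+1)}$, and the test attains it without knowing the network. If an overlap condition replaces the heavy tails, the same test has the optimal rate $k^{-1/2}$ for one mediator. For several mediators, it is optimal up to a factor $\log^3k$ when $X$ and the mediators are increasing functions of a fixed number $D\ge3$ of independent shocks, not all of which enter $X$.
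\end{abstract}

\section{Introduction}

An extreme event seldom reaches its target in one step. Heavy rain swells several tributaries before the main river floods. A market crash reaches a bank through its counterparties, and perhaps also through its own holdings. It matters whether the intermediate variables carry the whole effect, because only then does controlling them protect the target. Ordinary observations need not settle the matter, since some channels open only under extreme conditions.

Pairwise coefficients describe the direction of such effects. \citet{GN} compare the mean rank of $Y$ when $X$ is extreme with the mean rank of $X$ when $Y$ is extreme. The limit of either mean is, up to orientation, the causal tail coefficient of \citet{Gnecco}, which identifies ancestors in heavy-tailed linear models. \citet{RB} and \citet{LS} extend this identification, and \citet{BK} derive limit theorems and confidence graphs for the ancestral relation. An ancestor, however, need not be a direct cause. In their buoy data, \citet{GN} find that wave height is tail-directed toward the average and the dominant wave period, and the average period toward the dominant one. They ask whether the average period explains the whole link from height to dominant period, and leave open the theory needed to decide.

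Direct edges can be learned from extremes when the equation of $Y$, or a limit model for the joint tail, is specified \citep{GKL,EGR}. \citet{Pasche} and \citet{BP} adjust the causal tail coefficient for covariates. Some restriction is unavoidable, since conditional independence cannot be tested in general \citep{SP}. The closest work to ours is \citet{Hore}, who obtain valid conditional independence tests under stochastic monotonicity by comparing observations with ordered covariates. Their characterization of power is for one covariate and does not address rare events. To our knowledge, it was not known how far into the tail mediation can be tested without a model for the response.

We answer this question for monotone responses. The test places non-extreme observations between pairs of extreme ones in the order of the mediators. Its validity rests on the ordered comparisons of \citet{Hore}. Matching by network flows goes back to \citet{Rosenbaum}, and choosing weights from the design to balance worst-case bias and variance is the principle of \citet{AK}. What the two-sided comparison adds is that the bias is bounded by an observed count of unmatched extremes.

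Our main result is for heavy-tailed linear and max-linear networks in which $X$ is exogenous and drives every mediator. To expose a direct effect, the sample must contain occasions on which the mediators look as if $X$ were extreme although it is not. This takes some number $r$ of simultaneous large shocks, which for generic positive linear weights is the minimum vertex cut between $X$ and the mediators. For tail probabilities $v\to0$, uniform detection is possible exactly when $nv^r\to\infty$. In a polynomial range of thresholds the minimax rate is $(nv^r)^{-1/(r+1)}$, with no logarithmic loss. The exponent involves neither the number of mediators nor the tail index. Thus the usual condition that the number of extremes diverge is enough for a chain of any length, and is not enough for two parallel mediators.

Section~\ref{sec:def} defines the direct tail effect and Section~\ref{sec:test} constructs the test. Section~\ref{sec:heavy} states the min-cut law. Section~\ref{sec:free} gives upper and lower bounds without tail assumptions, including for the single mediator of \citet{GN}. Section~\ref{sec:concl} concludes, and the appendices contain the proofs.

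\section{Direct and Mediated Tail Dependence}\label{sec:def}

Let $X$ and $Y$ have continuous distribution functions $F_X$ and $F_Y$, let $U=F_X(X)$, and let $M\in\R^d$ be a vector of mediators. Vectors are ordered coordinatewise. We work with lower tails; upper tails follow by changing signs. The transformed conditional tail expectation (TCTE) of \citet{GN} is
$$\chi^{X\to Y}(v)=\E[F_Y(Y)\mid U\le v].$$
Its limit as $v\to0$ is $\chi^{X\to Y}$, and their directional coefficient is $\chi(X,Y)=\chi^{Y\to X}-\chi^{X\to Y}$.

\begin{definition}[Monotone Response]\label{def:model}
A \emph{model} consists of a law of $(X,M)$ and a Borel kernel $K(y\mid x,m)$, defined for all $(x,m)\in[0,1]\times\R^d$ and nonincreasing in $(x,m)$, such that $\proba(Y\le y\mid U,M)=K(y\mid U,M)$. The hypothesis $H_0$ of \emph{full mediation} states that $K$ does not depend on $x$.
\end{definition}

This covers every equation $Y=f(X,M,\zeta)$ with $f$ nondecreasing in its first two arguments and $\zeta$ independent of $(X,M)$. No smoothness or additivity is required.

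We observe $n$ independent copies of $(X,M,Y)$. Throughout, $k\ge1$ is an integer, $v=k/n$, and $u$ is a reference level with $v\le u\le1/10$. Both $k$ and $u$ may depend on $n$.

\begin{definition}[Direct Tail Effect]
For $x\in[v,1]$, let
$$\Delta_x(y)=\E\left[K(y\mid U,M)-K(y\mid x,M)\,\middle|\,U\le v\right]\ge0 .$$
The \emph{direct tail effect} is $\Delta_x=\sup_y\Delta_x(y)$. The \emph{direct part of the TCTE} is $\delta_x=\int\Delta_x(y)\,dF_Y(y)$.
\end{definition}

Let $Y^*$ be the response when $X$ is reset to its $u$-quantile and the mediators keep their values. Then $\Delta_u$ is the Kolmogorov distance between the laws of $Y$ and $Y^*$ given $U\le v$, and
$$\chi^{X\to Y}(v)=\E[F_Y(Y^*)\mid U\le v]-\delta_u .$$
The first term on the right is the TCTE that the mediators produce on their own. Under a structural equation, $\delta_u$ is a natural direct effect in the sense of \citet{Pearl}, restricted to the extremes. We have $\delta_u\le\Delta_u$ and $\delta_u\le\delta_1$. Moreover, $\delta_u=\delta_1$ if the direct channel acts only below the reference level.

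For a class $\mathcal P$ of models and $\tau>0$, define the testing risk
$$\mathcal R(\mathcal P,\tau)=\inf_\phi\Big\{\sup_{\mathcal P\cap H_0}\E\phi+\sup_{\mathcal P\cap\{\delta_u\ge\tau\}}\E(1-\phi)\Big\}.$$
The infimum is over all tests based on the whole sample. We prove power against $\Delta_u$ and lower bounds against the smaller quantity $\delta_u$, so our rates apply to both.

Positive quadrant dependence (PQD), under which \citet{GN} interpret their coefficient, cannot replace monotonicity. The following variant of the hardness result of \citet{SP} is proved in Appendix~\ref{app:pqd}.

\begin{proposition}\label{prop:pqd}
Let $d=1$. There is a model with $\delta_u=1/4$ against which a test has power at most $\beta$ whenever it has level $\beta$ over all laws such that $X$ and $Y$ are independent given $M$ and the three pairs of variables are PQD.
\end{proposition}

\section{A Nonparametric Test of Full Mediation}\label{sec:test}

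\subsection{Brackets and Estimators}

Let $I$ index the $k$ smallest values of $X$, called \emph{extremes}. Let $J$ index the values of rank larger than $\lfloor2nu\rfloor$, called \emph{controls}.

\begin{definition}[Bracketing]
A \emph{bracket} is a triple $(i,j,i')\in I\times J\times I$ with $M_{i'}\le M_j\le M_i$. A \emph{$\kappa$-bracketing} is a set of brackets in which each extreme appears at most once in first position and at most once in third position, and each control appears at most $\kappa$ times. Its largest possible size is denoted by $N_\kappa$.
\end{definition}

A largest bracketing is a maximum flow through the layers $I$, $J$, $I$, so it can be found in polynomial time. Put
\begin{equation}\label{eq:rho}
\widehat\rho=\min_{1\le\kappa\le k}\left\{1-\frac{N_\kappa}{k}+\sqrt{\frac\kappa k}\right\},\qquad \rho=\E\widehat\rho ,
\end{equation}
and note that $k^{-1/2}\le\widehat\rho\le2$. Let $\mathcal B$ be a largest bracketing for a minimizing integer $\widehat\kappa$, chosen by a rule that uses only the ranks of $X$ and of the mediators. With $\widehat F_Y$ the empirical distribution function, define
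$$\widehat\Delta(y)=\frac1k\sum_{(i,j,i')\in\mathcal B}\left(\indic_{\{Y_i\le y\}}-\indic_{\{Y_j\le y\}}\right),\qquad
\widehat\delta=\frac1k\sum_{(i,j,i')\in\mathcal B}\left(\widehat F_Y(Y_j)-\widehat F_Y(Y_i)\right).$$
Collect terms to write $\widehat\Delta(y)=\sum_{l=1}^na_l\indic_{\{Y_l\le y\}}$, and let $\sigma^2=\sum_la_l^2$. The \emph{bracket test} of level $\beta\in(0,1)$ rejects $H_0$ when
$$\sup_y\widehat\Delta(y)>z_\beta\,\sigma,\qquad z_\beta=2+\sqrt{\tfrac12\log(1/\beta)} .$$
It is unchanged by strictly increasing transformations of the individual variables. Its only inputs are the level and the values $k$ and $u$ that define the question.

\subsection{Level and Power}

\begin{theorem}\label{thm:test}
Consider any model in the sense of Definition~\ref{def:model}.
\begin{enumerate}
\item[(i)] Under $H_0$, the bracket test rejects with probability at most $\beta$, for every $n$, $k$ and $d$.
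\item[(ii)] There is an absolute constant $C$ such that
$$\proba(\text{the test does not reject})\le\frac{Cz_\beta\,\rho}{\Delta_u},\qquad \E\,\mathrm{dist}\big(\widehat\delta,[\delta_u,\delta_1]\big)\le C\rho .$$
\end{enumerate}
\end{theorem}

Appendix~\ref{app:test} contains the proof. The number $\rho$ is thus the resolution of the procedure. It depends on the law of $(X,M)$ but not on the response. The next two sections bound it and compare it with what any test can achieve.

\section{The Min-Cut Law for Heavy-Tailed Networks}\label{sec:heavy}

\subsection{The Channel Number}

\begin{definition}[Heavy-Tailed Network]\label{def:net}
Let $\Sigma$ be $[0,\infty)$ or $\R$, and let $\alpha>0$. Let $\varepsilon_0,\dots,\varepsilon_q$ be independent shocks with values in $\Sigma$. Their densities are assumed to lie between two positive multiples of $|x|^{-1-\alpha}$ for $x\in\Sigma$ with $|x|$ large. Up to strictly increasing marginal transformations, let
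$$X=-\varepsilon_0,\qquad M=-G(\varepsilon_0,\dots,\varepsilon_q),\qquad G(w)=\sum_{h=0}^qb_hw_h\quad\text{or}\quad G(w)=\bigvee_{h=0}^qb_hw_h ,$$
where $b_h\in\R^d$ and all entries of $b_0$ are positive. In the max-linear case, $\Sigma=[0,\infty)$ and $b_h\ge0$. The \emph{channel number} $r$ is the least number of nonzero entries of a vector $w\in\Sigma^q$ with $G(0,w)=b_0$. We assume that such a vector exists.
\end{definition}

These are the reduced forms of linear and max-linear structural models \citep{Gnecco,GKL} in which $X$ is a root with a positive total effect on each mediator. Other nodes may be unobserved. The variable $Y$ is not part of the network, and its kernel is restricted only by Definition~\ref{def:model}.

\begin{proposition}\label{prop:cut}
Consider a linear network on a directed acyclic graph with nodes $0,\dots,q$ and positive edge weights. Suppose that node $0$ has no parent and that the mediators are among its descendants, so that $b_h$ is the vector of total effects of node $h$ on the mediators. Let $r_{\rm cut}$ be the least size of a set of nodes, possibly including mediators but not $0$, that meets every directed path from $0$ to a mediator. Then $r\le r_{\rm cut}$, with equality for Lebesgue-almost all weights.
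\end{proposition}

The proof is in Appendix~\ref{app:cut}. By Menger's theorem, $r_{\rm cut}$ is also the largest number of paths from $X$ to the mediators that share only their origin.

\subsection{The Detection Boundary}

\begin{theorem}\label{thm:main}
Fix a heavy-tailed network with channel number $r$, and let $\mathcal P$ be the class of all models with this law of $(X,M)$. There are constants $c,C>0$, depending only on the network, such that the following hold for all $n$, $k$ and $u$.
\begin{enumerate}
\item[(i)] The resolution of the bracket test satisfies
$$\rho\le C\left\{(nv^r)^{-1/(r+1)}+v^{1/(1+\alpha)}\right\}.$$
\item[(ii)] For $Cv^{1/\alpha}\le\tau\le c$,
$$\mathcal R(\mathcal P,\tau)\ge1-C\sqrt{nv^r\tau^{r+1}} .$$
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}. The bracket test uses neither the network, nor $r$, nor $\alpha$, whereas the lower bound applies to tests that know all three.

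\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:main}, let $n\to\infty$ and $v\to0$, and fix $\beta<1/2$.
\begin{enumerate}
\item[(i)] There are tests of level $\beta$ whose power tends to one uniformly on $\{\Delta_u\ge\tau\}$, for every fixed $\tau>0$, if and only if
$$nv^r\to\infty,\qquad\text{that is,}\qquad k/n^{1-1/r}\to\infty .$$
In that case the bracket test has this property.
\item[(ii)] If $nv^r\ge1$ and $nv^{r+(r+1)/(1+\alpha)}\le1$, the minimax separation rate is $(nv^r)^{-1/(r+1)}$ up to constant factors, and the bracket test attains it.
\end{enumerate}
\end{corollary}

\begin{proof}
Sufficiency in (i) follows from Theorems~\ref{thm:test} and~\ref{thm:main}(i). If $nv^r$ is bounded along a subsequence, Theorem~\ref{thm:main}(ii) gives $\mathcal R(\mathcal P,\tau)\ge1/2$ eventually along it, for a small fixed $\tau$. In (ii), the second condition says that $v^{1/(1+\alpha)}\le(nv^r)^{-1/(r+1)}$. Since $v^{1/\alpha}=o(v^{1/(1+\alpha)})$, the lower bound eventually applies to any small fixed multiple of $(nv^r)^{-1/(r+1)}$.
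\end{proof}

The alternatives in the lower bound have $\delta_u=\delta_1$. The rate in (ii) is therefore also minimax for estimating $\delta_u$ among the models with $\delta_u=\delta_1$, and $\widehat\delta$ attains it.

The exponent has a geometric explanation. When $X$ is extreme, the mediators lie close to one ray. About $nv^r\lambda^{r-1}$ controls fall within relative distance $\lambda$ of that ray. Using them costs a bias of order $\lambda$ and a standard deviation of order $(nv^r\lambda^{r-1})^{-1/2}$, and the two balance at the stated rate. Counting the large shocks that a rare event requires is familiar from hidden regular variation \citep{DFK}, and slow rates under thin overlap are familiar in econometrics \citep{KT}. Here the graph determines how thin the overlap is.

\subsection{Examples}

For the chain $X\to M_1\to\dots\to M_d$ we have $r=1$. Every intermediate sequence $k$ gives uniform consistency. In the range of Corollary~\ref{cor:main}(ii), the rate is $k^{-1/2}$ whatever the value of $d$.

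For two parallel mediators, $M_1\leftarrow X\to M_2$, we have $r=2$. The two thresholds used by \citet{GN} then lie on opposite sides of the boundary. At $v=n^{-1/2}$, no test is uniformly consistent. At $v=\sqrt{\log(n)/n}$, the bracket test is uniformly consistent, and its rate $(\log n)^{-1/3}$ cannot be improved. With three parallel mediators, both thresholds are too extreme.

Finally, let $Y=a^\top M+a_0X+\zeta$, with $a\ge0$, $a\ne0$, $a_0\ge0$ and independent noise $\zeta$, and keep $u$ fixed. Then $\chi^{X\to Y}=0$ for every $a_0$, so the limiting TCTE ignores the direct edge. Given $U\le v$, the ratios $Y/X$ and $Y^*/X$ converge in probability to $a^\top b_0+a_0$ and $a^\top b_0$. Evaluating $\Delta_u(y)$ at $y=(a^\top b_0+a_0/2)F_X^{-1}(v)$ shows that $\liminf_{v\to0}\Delta_u>0$ whenever $a_0>0$.

\section{Mediation without Tail Assumptions}\label{sec:free}

We now drop the network and assume directly that comparable controls exist. Let $\pi_1(M)=\proba(U\le v\mid M)$ and $\pi_0(M)=\proba(U>3u\mid M)$. For $\eta\in(0,1]$, the lack of overlap is
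$$\omega_\eta=\E\left[\left(1-\frac{\pi_0(M)}{\eta\,\pi_1(M)}\right)_+\,\middle|\,U\le v\right].$$
It vanishes when $\pi_0\ge\eta\pi_1$.

We say that $(X,M)$ is a \emph{monotone system of type $(D,s)$} if $(U,M)=g(\xi)$, where $\xi$ is uniform on $[0,1]^D$, the map $g$ is Borel and nondecreasing, and $U$ depends only on $\xi_1,\dots,\xi_s$. A recursive model with nondecreasing equations, a root $X$ and $d$ mediators has type $(d+1,1)$. When $s\ge2$, the vector $M$ may also contain observed confounders.

\begin{theorem}\label{thm:free}
Let $\eta\in(0,1]$.
\begin{enumerate}
\item[(i)] If $d=1$, then $\rho\le C(\eta k)^{-1/2}+\omega_\eta$ for every law of $(X,M)$, with $C$ absolute.
\item[(ii)] For a monotone system of type $(D,s)$ with $D\ge3$, and for every $d$,
$$\rho\le C_D\left(\frac{\log^{s-1}(1/v)}{\eta k}\right)^{1/D}+\omega_\eta .$$
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:free}. For one continuous mediator, directional tail dependence itself can supply the overlap. Suppose that $\E[U\mid M=m]$ is nondecreasing in $m$. It is then at least $\chi^{M\to X}$. Since $U\le3u+\indic_{\{U>3u\}}$,
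$$\pi_0(M)\ge\chi^{M\to X}-3u\ge\chi(X,M)-3u .$$
Hence, if $\chi(X,M)\ge3u+\eta$, the mediation question of \citet{GN} can be decided at the rate $(\eta k)^{-1/2}$, at every threshold. The controls are the isolated extremes of the mediator, which their coefficient was designed to reveal.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(i)] For the class $\mathcal P$ of models with $d=1$ and $\omega_1=0$, we have $\mathcal R(\mathcal P,ck^{-1/2})\ge1/2$, with $c>0$ absolute.
\item[(ii)] Let $d\ge2$, $D\ge3$ and $1\le s<D$. Let $\mathcal P$ be the class of models such that $(X,M)$ is a monotone system of type $(D,s)$ and $\omega_1=0$. As $k\to\infty$, uniformly in $n$ and $u$,
$$\mathcal R\left(\mathcal P,\ \frac{c_D}{\log^3k}\min\left\{1,\left(\frac{\log^{s-1}(1/v)}{k}\right)^{1/D}\right\}\right)\longrightarrow1 .$$
If in addition $k\le(\log n)^\gamma$ with $\gamma<s-1$, then $\mathcal R(\mathcal P,\tau)\to1$ for some fixed $\tau>0$.
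\end{enumerate}
\end{theorem}

Appendix~\ref{app:lower} gives the proof. Confounding therefore has a cost that is specific to extremes and persists under full overlap. If $s$ shocks can make $X$ extreme and $k\asymp(\log n)^\gamma$ with $\gamma>0$, all fixed effects are uniformly detectable when $\gamma>s-1$, and some are not when $\gamma<s-1$.

\section{Conclusion}\label{sec:concl}

Under a monotone response, full mediation of a tail effect can be tested from ranks with a finite-sample guarantee. In heavy-tailed networks with an exogenous source, the channel number determines how deep into the tail this is possible, and one test reaches the boundary for all such networks.

Several restrictions remain. Theorem~\ref{thm:main} assumes a common tail index and a positive effect of $X$ on every conditioning variable, and its two bounds are shown to match only in the stated range of thresholds. Theorems~\ref{thm:free}(ii) and~\ref{thm:lower}(ii) differ by a factor $\log^3k$, and we do not claim that their dependence on $\eta$ is optimal. The critical value is conservative, and we have not studied the test numerically.

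\appendix

\section{Proof of Proposition~\ref{prop:pqd}}\label{app:pqd}

All our lower bounds use responses $Y=B+\zeta$, where $B\in\{0,1\}$ and $\zeta$ is an independent uniform variable on $[0,1]$. Write $\mu(x,m)$ for the probability that $B=1$ given $U=x$ and $M=m$. The response is monotone when $\mu$ is nondecreasing. Since $\E F_Y(1+\zeta)-\E F_Y(\zeta)=1/2$,
\begin{equation}\label{eq:bit}
\delta_u=\tfrac12\,\E[\mu(u,M)-\mu(U,M)\mid U\le v].
\end{equation}

Take $X=U$, an independent uniform $M$, and $\mu(x,m)=\frac12\indic_{\{x\ge v\}}$. This model $P$ has $\delta_u=1/4$.

For an integer $Q$, define $P_Q$ by keeping $(U,B,Y)$ and setting $M=\{\lfloor Q\xi\rfloor+(B+\xi')/2\}/Q$, with $\xi,\xi'$ new independent uniform variables. Under $P_Q$, the mediator determines $B$, so $X$ and $Y$ are independent given $M$. The three variables are nondecreasing functions of independent variables. They are therefore associated, and every pair is PQD.

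The density of $P_Q^{\otimes n}$ with respect to $P^{\otimes n}$ is $\prod_i2\,\indic_{\{\lfloor2QM_i\rfloor\equiv B_i\bmod2\}}$. For fixed bits, it converges weak-$*$ to $1$ in $L^\infty([0,1]^n)$ as $Q\to\infty$. Hence $\E_P\phi=\lim_Q\E_{P_Q}\phi\le\beta$. \qed

\section{Proof of Theorem~\ref{thm:test}}\label{app:test}

We first record two facts about ranks. Let $I^\circ=\{i:U_i\le v\}$. The sets $I$ and $I^\circ$ are nested, so
\begin{equation}\label{eq:I}
\E|I\,\triangle\,I^\circ|=\E\big||I^\circ|-k\big|\le\sqrt k .
\end{equation}
Let $\mathcal G$ be the event that every control has $U_j>u$ and every observation with $U_j>3u$ is a control. Chebyshev's inequality, applied to the numbers of observations below $u$ and below $3u$, gives $\proba(\mathcal G^c)\le4/(nu)\le4/k$.

Condition on all the $(X_l,M_l)$. The weights $a_l$ are then fixed, the $Y_l$ are independent, and $\widehat\Delta(y)$ has mean
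$$\overline\Delta(y)=\frac1k\sum_{(i,j,i')\in\mathcal B}\{K(y\mid U_i,M_i)-K(y\mid U_j,M_j)\}.$$

\emph{(i)} Under $H_0$ we have $\overline\Delta\le0$, because $M_j\le M_i$. Let $W=\sup_y(\widehat\Delta-\overline\Delta)(y)$. With independent random signs $\varsigma_l$, symmetrization and L\'evy's inequality give, conditionally,
$$\E W\le2\,\E\sup_y\sum_l\varsigma_la_l\indic_{\{Y_l\le y\}}\le2\,\E\Big|\sum_l\varsigma_la_l\Big|\le2\sigma .$$
Changing $Y_l$ changes $W$ by at most $|a_l|$. McDiarmid's inequality yields $\proba(W>2\sigma+x\sigma)\le e^{-2x^2}$ for $x>0$, which proves (i).

\emph{(ii)} Fix $y$ and let $T_x=k^{-1}\sum_{i\in I}\{K(y\mid U_i,M_i)-K(y\mid x,M_i)\}$. On $\mathcal G$, every bracket satisfies
$$K(y\mid1,M_i)\le K(y\mid U_j,M_j)\le K(y\mid u,M_{i'}).$$
The indices in third position are distinct, and at most $k\widehat\rho$ extremes are missing from the first position. Therefore, on $\mathcal G$,
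$$T_u-\widehat\rho\le\overline\Delta(y)\le T_1 .$$
If $I$ is replaced by $I^\circ$, then $T_x$ has mean $\Delta_x(y)$ and variance at most $1/k$. By \eqref{eq:I}, $\E|T_x-\Delta_x(y)|\le2/\sqrt k$. The conditional variance of $\widehat\Delta(y)$ is at most $\sigma^2\le(1+\widehat\kappa)/k\le2\widehat\rho^{\,2}$. Since $\rho\ge k^{-1/2}$, we obtain
\begin{equation}\label{eq:point}
\E\,\mathrm{dist}\big(\widehat\Delta(y),[\Delta_u(y),\Delta_1(y)]\big)\le C\rho\qquad\text{for every }y.
\end{equation}

Choose $y$ with $\Delta_u(y)\ge\Delta_u/2$. If the test does not reject, then $(\Delta_u(y)-\widehat\Delta(y))_++z_\beta\sigma\ge\Delta_u/2$. Markov's inequality gives the first claim. For the second, integrate \eqref{eq:point} against $dF_Y$ and use $|\widehat\delta-\int\widehat\Delta\,dF_Y|\le2\|\widehat F_Y-F_Y\|_\infty$, whose mean is at most $C/\sqrt n$. \qed

\section{Proof of Proposition~\ref{prop:cut}}\label{app:cut}

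Let $T$ be a cut. Splitting each path from $0$ to a mediator at its first visit to $T$ gives $b_0=\sum_{h\in T}w_hb_h$. Here $w_h\ge0$ is the total weight of the paths from $0$ that first meet $T$ at $h$. Hence $r\le r_{\rm cut}$.

For the converse we use a standard consequence of the Lindstr\"om--Gessel--Viennot lemma \citep[see][]{STD}. For almost all weights and every set $S$ of nodes, the rank $\mathrm{rk}(S)$ of $(b_h)_{h\in S}$ equals the largest number of vertex-disjoint directed paths from $S$ to the mediators. By Menger's theorem, this is the least size of a set of nodes that meets all directed paths from $S$ to the mediators.

Let $S\not\ni0$ be the support of a representation of $b_0$ with $|S|=r$. Then $\mathrm{rk}(S\cup\{0\})=\mathrm{rk}(S)\le r$. So some set $T$ of size $\mathrm{rk}(S)$ meets all paths from $S\cup\{0\}$ to the mediators. No path from $S$ visits the root $0$. If $0\in T$, the set $T\setminus\{0\}$ would thus meet all paths from $S$, giving $\mathrm{rk}(S)<|T|$, a contradiction. Hence $0\notin T$ and $r_{\rm cut}\le|T|\le r$. \qed

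\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

A \emph{lower set} contains every point below one of its points, and an \emph{upper set} is defined symmetrically. We call the intersection of a Borel lower set and a Borel upper set \emph{order-convex}. The following Hall-type bound holds for any sample.

\begin{lemma}\label{lem:hall}
For every $\kappa$, there is an order-convex set $S$ with
$$k-N_\kappa\le\#\{i\in I:M_i\in S\}-\kappa\,\#\{j\in J:M_j\in S\}.$$
\end{lemma}

\begin{proof}
Form a network with layers $I$, $J$, $I$ and vertex capacities $1$, $\kappa$, $1$. Draw $i\to j$ if $M_j\le M_i$, and $j\to i'$ if $M_{i'}\le M_j$. Integral flows decompose into $\kappa$-bracketings. By the max-flow min-cut theorem, there are subsets $I_1,J_0,I_3$ of the three layers that meet every bracket and satisfy $N_\kappa=|I_1|+\kappa|J_0|+|I_3|$.

Let $S$ be the set of $m$ such that $M_{i'}\le m\le M_i$ for some $i\in I\setminus I_1$ and $i'\in I\setminus I_3$. It is order-convex. Every control in $S$ belongs to $J_0$, and every extreme outside $I_1\cup I_3$ lies in $S$. The claim follows.
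\end{proof}

In the rest of this appendix, constants depend only on the network. We undo the marginal transformations and rescale the mediators so that $b_0=\mathbf 1$. Put $Z=-M$ and $R=\sum_{h\ge1}\|b_h\|_\infty|\varepsilon_h|$. In both the linear and the max-linear case, $R$ is independent of $\varepsilon_0$ and
\begin{equation}\label{eq:R}
\|Z-\varepsilon_0\mathbf 1\|_\infty\le R,\qquad\proba(R>x)\le Cx^{-\alpha}\quad(x>0).
\end{equation}
Let $t$ satisfy $\proba(\varepsilon_0\ge t)=v$. Then $\{U\le v\}=\{\varepsilon_0\ge t\}$ almost surely, and $t^{-\alpha}\asymp v$ for small $v$.

\subsection{Upper Bound}

Let $L$ be the integer part of $\min\{(nv^r)^{1/(r+1)},v^{-1/(1+\alpha)}\}$. Since $\rho\le2$, we may assume that $L$ exceeds a large constant, and it suffices to show that $\rho\le C/L$. We have
\begin{equation}\label{eq:L}
L^{r+1}\le nv^r,\qquad L^2\le k,\qquad vL^\alpha\le1/L .
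\end{equation}

Set $x_l=t(L/l)^{1/\alpha}$ and $A_l=[x_{l+1},x_l)$ for $1\le l<L$. Uniformly in $l$,
\begin{equation}\label{eq:bins}
|A_l|\asymp x_l/l\ge t/L\ge cL^{1/\alpha},\qquad|A_l|\,x_l^{-1-\alpha}\asymp v/L .
\end{equation}
In particular $\proba(\varepsilon_0\in A_l)\le Cv/L$. Also $\proba(\varepsilon_0\ge x_1)\le Cv/L$.

\emph{The extremes.} Call an extreme \emph{regular with index $l$} if its shock $\varepsilon_0$ lies in $A_l$, with $2\le l\le L-2$, and its value of $R$ is less than $\min_{l'}|A_{l'}|$. All coordinates of $Z$ then lie in $A_{l-1}\cup A_l\cup A_{l+1}$. By \eqref{eq:I} and \eqref{eq:R}--\eqref{eq:bins}, the number $V$ of irregular extremes satisfies
$$\E V\le\sqrt k+Ck/L+CkvL^\alpha\le Ck/L .$$

\emph{The controls.} Take $w$ with $r$ nonzero entries and $G(0,w)=\mathbf 1$, and let $y_l$ be the midpoint of $A_l$. For a small constant $c_0$, consider the event that
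\begin{itemize}
\item $|\varepsilon_h-w_hy_l|\le c_0|A_l|$ whenever $w_h\ne0$;
\item each remaining shock, including $\varepsilon_0$, lies between its quantiles of orders $0.1$ and $0.6$.
\end{itemize}
By \eqref{eq:bins} and the density bounds, this event has probability at least $c(v/L)^r$. On it, $U\ge0.4>3u$. Moreover $Z\in A_l^d$, because $G$ is Lipschitz and positively homogeneous, the remaining shocks are bounded, and $|A_l|$ is large. By \eqref{eq:L}, the expected number of such observations is at least $cL$.

\emph{The flow.} Use Chernoff's bounds and $k/L\ge L$. Outside an event of probability at most $2Le^{-cL}+4/k\le C/L$, each interval $A_l$ contains at most $C_1k/L$ observed values of $\varepsilon_0$, and each cube $A_l^d$ contains the vectors $Z_j$ of at least $c_1L$ controls. Work outside that event, and take $\kappa=\lceil C_1k/(c_1L^2)\rceil$. Then $\kappa\le k$ and $\sqrt{\kappa/k}\le C/L$.

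Let $S$ be the set given by Lemma~\ref{lem:hall}. If it contains a regular extreme, let $l_1$ and $l_2$ be the smallest and largest indices of those it contains. For $l_1+2\le l\le l_2-2$, the cube $A_l^d$ lies between two points of $-S$, and hence inside $-S$. The number of controls in this cube, multiplied by $\kappa$, is at least the number of regular extremes with index $l$. At most four indices are left uncompensated, so in all cases
$$k-N_\kappa\le V+4C_1k/L .$$
Taking expectations in \eqref{eq:rho} gives $\rho\le C/L$. \qed

\subsection{Lower Bound}

For a vector $z$, let $\underline z$ and $\overline z$ be its smallest and largest coordinates. Define the tube
$$T_\lambda=\{z:\ 2\le\underline z\le4,\ \overline z-\underline z\le\lambda\}.$$
For $\lambda\le1$, it is covered by at most $3/\lambda$ cubes of side $2\lambda$.

\begin{lemma}\label{lem:tube}
If $v$ and $\lambda$ are small enough, then $\proba(\varepsilon_0\le t,\ Z/t\in T_\lambda)\le Cv^r\lambda^{r-1}$.
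\end{lemma}

\begin{proof}
Put $e_h=\varepsilon_h/t$ and $z=Z/t$. For any fixed $c_0>0$ and small $v$, the density of $e_h$ is at most $Cv$ on $\{|e_h|\ge c_0\}$.

\emph{Linear case.} For $S\subset\{1,\dots,q\}$, let $\mathcal C_S=\{\sum_{h\in S}w_hb_h:w_h\in\Sigma\}$. Call $S$ \emph{mimicking} if $\mathbf 1\in\mathcal C_S$. These finitely many cones are closed. So there is $\gamma_0>0$ such that $\theta\mathbf 1$ is at sup-norm distance at least $\gamma_0$ from $\mathcal C_S$, for every $\theta\ge1$ and every $S$ that is not mimicking.

On the event of the lemma, $\sum_{h\ge1}b_he_h$ is within $\lambda$ of $\theta\mathbf 1$, where $\theta=\underline z-e_0\ge1$. Choose $c_0$ with $c_0\sum_h\|b_h\|_\infty\le\gamma_0/3$, and let $\lambda\le\gamma_0/3$. Then $\{h\ge1:|e_h|\ge c_0\}$ is mimicking. It contains a minimal mimicking set $S$. We have $|S|\ge r$, and the vectors $(b_h)_{h\in S}$ are linearly independent by Carath\'eodory's theorem.

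Fix such an $S$ and condition on all shocks outside it. The map $(e_h)_{h\in S}\mapsto z$ is affine, with a fixed injective linear part. The preimage of $T_\lambda$ therefore has Lebesgue measure at most $C\lambda^{|S|-1}$. So $S$ contributes probability at most $Cv^{|S|}\lambda^{|S|-1}\le Cv^r\lambda^{r-1}$. Summing over $S$ proves the bound.

\emph{Max-linear case.} Since $e_0\le1<\underline z$, each coordinate $j$ satisfies $z_j=b_{h,j}e_h$ for some $h=h(j)\ge1$. Also $\|b_h\|_\infty e_h\le z_j+\lambda$, so $\|b_h\|_\infty/b_{h,j}\le1+\lambda/2$. For small $\lambda$ this forces $b_{h,j}=\|b_h\|_\infty$.

Let $S=\{h(j):j\le d\}$. The weights $w_h=1/\|b_h\|_\infty$ on $S$, and zero elsewhere, give $G(0,w)=\mathbf 1$. Hence $|S|\ge r$. The numbers $\|b_h\|_\infty e_h$, $h\in S$, lie in $[2,5]$ and within $\lambda$ of one another. For each $S$, this has probability at most $Cv^{|S|}\lambda^{|S|-1}$, and we again sum over $S$.
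\end{proof}

Let $0<\lambda\le1$, let $\varphi(x)=\min\{\max(x,0),6\}$, and let $\psi(x)=\varphi(x)+\lambda(1-|x-3|)_+$. Both functions are nondecreasing, and so are
$$f_0(z)=\varphi(\overline z),\qquad f_1(z)=\max\{\varphi(\overline z),\psi(\underline z)\}.$$
These take values in $[0,6]$ and satisfy $0\le f_1-f_0\le\lambda\,\indic_{T_\lambda}$. Moreover, $f_1-f_0\ge\lambda/4$ when $\underline z\in[2.5,3.5]$ and $\overline z-\underline z\le\lambda/4$.

With the notation of Appendix~\ref{app:pqd}, define two responses by
$$\mu_0(x,m)=\frac34-\frac{f_1(-m/t)}{12},\qquad
\mu_1(x,m)=\mu_0(x,m)+\indic_{\{x\ge v\}}\frac{(f_1-f_0)(-m/t)}{12}.$$
Both are nondecreasing in $(x,m)$, with values in $[1/4,3/4]$, and $\mu_0$ satisfies $H_0$.

Suppose that $\lambda\ge Cv^{1/\alpha}$ with $C$ large, and that $\lambda$ is small. Given $U\le v$, the event $\{\varepsilon_0/t\in[2.75,3.25],\ R\le\lambda t/8\}$ has probability at least $c$. On it, $(f_1-f_0)(Z/t)\ge\lambda/4$ by \eqref{eq:R}. By \eqref{eq:bit}, the response $\mu_1$ has $\delta_u=\delta_1\ge c_2\lambda$.

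The two responses differ only when $U\ge v$ and $Z/t\in T_\lambda$, and then by at most $\lambda/12$. By Lemma~\ref{lem:tube}, the Kullback--Leibler divergence between the two laws of the sample is at most $Cnv^r\lambda^{r-1}\lambda^2$. Take $\lambda=\tau/c_2$ and apply Pinsker's inequality. \qed

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}

Suprema over $S$ range over Borel lower sets, and the $\varsigma_l$ are independent random signs. The first lemma is a known type of bound \citep[see][]{Han}. We include a short proof.

\begin{lemma}\label{lem:rad}
If $\xi^1,\dots,\xi^j$ are independent and uniform on a box of $\R^D$, with $D\ge3$, then $\E\sup_S|\sum_l\varsigma_l\indic_{\{\xi^l\in S\}}|\le C_Dj^{1-1/D}$.
\end{lemma}

\begin{proof}
We may take the unit cube. Let $S_i^-$ be the union of the dyadic cubes of side $2^{-i}$ contained in $S$, and $S_i^+$ the union of those that meet $S$. Each line of cubes in the direction $\mathbf 1$ has at most one cube in $S_i^+\setminus S_i^-$, so this set has volume at most $D2^{-i}$. Both unions are lower sets of the grid. Slicing them into two-dimensional staircases shows that each takes at most $\exp(C2^{i(D-1)})$ values.

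Let $i_*=\lceil D^{-1}\log_2j\rceil$. Decompose $S$ into $S_0^-$, the sets $S_i^-\setminus S_{i-1}^-$ for $1\le i\le i_*$, and a subset of $S_{i_*}^+\setminus S_{i_*}^-$. For at most $e^H$ sets of volume at most $V$, with $H\ge1$, Bernstein's inequality bounds the expected largest absolute signed sum by $C(\sqrt{jVH}+H)$. It bounds the expected largest count by $C(jV+H)$. The total is at most
$$C\sum_{i=0}^{i_*}\left(\sqrt j\,2^{i(D-2)/2}+2^{i(D-1)}\right)+Cj2^{-i_*}\le C_Dj^{1-1/D}.\qedhere$$
\end{proof}

Let $\epsilon(N)=N^{-1/2}$ in case (i) of the theorem, and $\epsilon(N)=\{\log^{s-1}(1/v)/N\}^{1/D}$ in case (ii).

\begin{lemma}\label{lem:thin}
Let $T\in[0,1]$ be a function of $(U,M)$ with $\E[T\mid M]\le\lambda\pi_1(M)$, where $\lambda\in(0,1]$. Then
$$\E\sup_S\Big|\sum_{l=1}^n\big(T_l\indic_{\{M_l\in S\}}-\E[T\indic_{\{M\in S\}}]\big)\Big|\le C\lambda k\,\epsilon(\lambda k).$$
\end{lemma}

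\begin{proof}
By symmetrization, it suffices to bound $\E\sup_S|\sum_l\varsigma_lT_l\indic_{\{M_l\in S\}}|$. By Jensen's inequality, this does not decrease if $T_l$ is replaced by a Bernoulli variable with parameter $T_l$, nor if further terms with independent signs are added. We may therefore sum over the observations that have $U_l\le v$ and survive an independent thinning with retention probability $\lambda$. Their expected number is $\lambda k$. For $d=1$, Doob's inequality bounds the expectation by $2\sqrt{\lambda k}$.

In case (ii), lower sets pull back under $g$ to lower sets. Also $\{U\le v\}=\mathcal L\times[0,1]^{D-s}$ for a lower set $\mathcal L\subset[0,1]^s$ of volume $v$. We cover $\mathcal L$ by boxes. Let $j_0=\lceil\log_2(1/v)\rceil$, and split each of the first $s-1$ axes into $[0,2^{-j_0}]$ and the intervals $(2^{-j-1},2^{-j}]$, $0\le j<j_0$. Above each resulting cell $A$, take $A\times[0,h_A]$, where $h_A$ is the supremum of the last coordinate over the points of $\mathcal L$ that project into $A$.

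The boxes with a factor $[0,2^{-j_0}]$ have total volume at most $(s-1)v$. For the others, the sets $\frac12A\times[0,h_A)$ are disjoint subsets of $\mathcal L$, so these boxes have total volume at most $2^{s-1}v$. Thus $\{U\le v\}$ is covered by $\Lambda\le C\log^{s-1}(1/v)$ disjoint boxes with volumes $V_1,\dots,V_\Lambda$ of sum at most $Cv$.

Add to the signed sum all surviving observations in these boxes. Lemma~\ref{lem:rad}, applied in each box, and the inequalities of Jensen and H\"older give the bound
$$C\sum_{i\le\Lambda}(\lambda nV_i)^{1-1/D}\le C\Lambda^{1/D}(\lambda k)^{1-1/D}.\qedhere$$
\end{proof}

To prove the theorem, we may assume that $\eta k\ge1$. Take $\kappa=\lceil1/\eta\rceil\le k$. Let $p=\min\{1,\pi_0/(\eta\pi_1)\}$, with $p=1$ where $\pi_1=0$. Let $w=p\pi_1/\pi_0\le1/\eta$, with $w=0$ where $\pi_0=0$. The random measures
$$\nu_1(S)=\sum_{l:\,U_l\le v}p(M_l)\indic_{\{M_l\in S\}},\qquad\nu_0(S)=\sum_{l:\,U_l>3u}w(M_l)\indic_{\{M_l\in S\}}$$
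have the same mean. Apply Lemma~\ref{lem:thin} to $\nu_1$ with $\lambda=1$, and to $\eta\nu_0$ with $\lambda=\eta$. This gives $\E\sup_S|\nu_1(S)-\nu_0(S)|\le Ck\,\epsilon(\eta k)$.

On $\mathcal G$, the measure $\nu_0$ is at most $\kappa$ times the counting measure of the controls. An order-convex set is a difference of two nested lower sets. Hence, on $\mathcal G$, Lemma~\ref{lem:hall} yields
$$k-N_\kappa\le|I\,\triangle\,I^\circ|+\sum_{i\in I^\circ}\{1-p(M_i)\}+2\sup_S|\nu_1(S)-\nu_0(S)| .$$
The middle term has mean $k\omega_\eta$. The result follows from \eqref{eq:I}, from $\proba(\mathcal G^c)\le4/k$, and from $\sqrt{\kappa/k}\le\sqrt2\,\epsilon(\eta k)$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

For (i), take $M$ independent of $X$, so that $\omega_1=0$. Compare $\mu=1/2$ with $\mu=1/2-2\tau\indic_{\{x<v\}}$, for $\tau\le1/8$. The second model has $\delta_u=\tau$ by \eqref{eq:bit}. The divergence between the laws of the sample is at most $Ck\tau^2$, and Pinsker's inequality applies.

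For (ii), it is enough to treat $d=2$, since constant mediators can be added. We place many mutually incomparable chains in the mediator space and hide a small direct effect in each. The argument combines moment matching \citep{LNS}, applied to the iterated integrals of \citet{Chen}, with a reduction to ranks by Ramsey's theorem \citep{MSM}. Constants depend only on $D$.

\subsection{One Chain}

Fix an integer $\ell\ge1$. A \emph{letter} is an element of $\{\mathsf e,\mathsf c\}\times\{0,1\}$, made of a type (extreme or control) and a bit. A \emph{local model} $\theta$ is a list of at most $\ell$ blocks. Block $i$ has a mass $t_i\ge0$, with $\sum_it_i\le1/2$, and a law $p_i$ on letters that gives type $\mathsf e$ probability at most $1/2$.

With probability $t_i$, a draw from $\theta$ has a letter of law $p_i$ and an independent position, uniform on $(i-1,i]$. Otherwise it has position $0$ and bit $0$, and its type is distributed so that $\mathsf e$ has total probability $1/4$. At every position, type $\mathsf c$ is then at least as likely as type $\mathsf e$.

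The model is \emph{null} if type and bit are independent under each $p_i$ and the probability of bit $1$ is nondecreasing in $i$. Let $\theta_*$ have a single block, with mass $t_*=1/(100\ell^3)$ and law $p_*=\frac12(\mathsf e,0)+\frac12(\mathsf c,1)$. The \emph{pattern} of a sequence of draws records their letters, which of them have position $0$, and the order of the other positions.

\begin{lemma}\label{lem:chain}
There are finitely supported priors $\Pi_0$ and $\Pi_1$ under which the pattern of $j$ draws has the same law, for every $j\le\ell$. The prior $\Pi_0$ is carried by null models. The prior $\Pi_1$ is carried by null models and $\theta_*$, and $\Pi_1(\theta_*)\ge2/3$.
\end{lemma}

\begin{proof}
Work with noncommutative polynomials in the four letters, discarding words longer than $\ell$. View a law on letters as a polynomial of degree one, and put $\mathcal S_\theta=e^{t_1p_1}e^{t_2p_2}\cdots$. The coefficient of a word of length $j$ in $\mathcal S_\theta$ is the probability that $j$ given draws have positive increasing positions and spell that word.

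The indicator that a draw has a given type and position $0$ equals the indicator of that type, minus the indicator of that type with a positive position. The type probabilities are fixed. Expanding, we see that the probability of any pattern of at most $\ell$ draws is a fixed linear function of $\mathcal S_\theta$. It therefore suffices to match the prior means of $\mathcal S_\theta$.

Markov's polynomial inequality gives $|P'(0)|\le4\ell^3\max_{[0,1/(2\ell)]}|P|$ when $\deg P\le\ell$. By finite-dimensional duality, $P\mapsto P'(0)$ is represented by a finitely supported signed measure $\nu$ on $[0,1/(2\ell)]$ with total variation $\|\nu\|\le4\ell^3$. Thus
\begin{equation}\label{eq:nu}
p=\int e^{xp}\,d\nu(x)\qquad\text{for every law $p$ on letters.}
\end{equation}

Let $p_{a,h}$ be the product law that gives probability $a$ to type $\mathsf e$ and $h$ to bit $1$. Then $p_*=p_{1/2,0}-\frac12p_{0,0}+\frac12p_{0,1}$, and $p_{a,h}$ is affine in $h$. For $1\le i\le j\le\ell$, it follows that $p_*$ is a linear combination of the four laws with $a\in\{0,1/2\}$ and $h\in\{(i-1)/j,i/j\}$. The absolute values of the coefficients sum to at most $4j$.

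Use this representation for the $i$th factor of $p_*^j$, and then apply \eqref{eq:nu}. We obtain $p_*^j=\int\mathcal S_\theta\,d\Gamma_j(\theta)$ for a finitely supported signed measure $\Gamma_j$ on null models, with $\|\Gamma_j\|\le(16j\ell^3)^j$. Let $\Gamma_0$ be the unit mass at the model with no block, and let $\Gamma=\sum_{j\le\ell}t_*^j\Gamma_j/j!$. Then
$$\mathcal S_{\theta_*}=\int\mathcal S_\theta\,d\Gamma(\theta),\qquad\|\Gamma\|\le\sum_{j\ge0}(16e\ell^3t_*)^j\le2 .$$
Comparing constant terms shows that $\Gamma$ has total mass $1$. Its positive part $\Gamma^+$ thus has mass at most $3/2$. Let $\Pi_0$ be $\Gamma^+$, and let $\Pi_1$ be $\Gamma^-$ plus a unit mass at $\theta_*$, both divided by $\|\Gamma^+\|$.
\end{proof}

\subsection{Embedding Many Chains}

Let $X=U=F(\xi_1\cdots\xi_s)$, where $F$ is the distribution function of the product. Let $F(t)=v$, so that $t\le v\asymp t\log^{s-1}(1/t)$. Consider the open boxes
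$$\prod_{i\le s}(2^{-j_i-1},2^{-j_i})\times(0,1)^{D-s-1}\times(\tfrac12,\tfrac34),\qquad j_i\in\{0,1,\dots\},\quad\sum_ij_i=\lceil\log_2(1/t)\rceil .$$
They lie in $\{U<v\}$, and points of different boxes are incomparable. Their number $\Lambda$ is at least $c\log^{s-1}(1/v)$, and their common volume lies between $cv/\Lambda$ and $v/(4\Lambda)$.

Let $L=\lceil(k/\Lambda)^{1/D}\rceil$. Divide each box into $L$ equal parts along each of the first $D-1$ axes, and into $DL$ equal parts along the last. Number the parts from $1$, and keep the $L^{D-1}$ open sub-boxes whose indices sum to $DL$. This gives $H=\Lambda L^{D-1}\ge k^{1-1/D}$ mutually incomparable boxes.

Choose $c_0$ such that $U>1/2$ on $(1-c_0,1)^{D-1}\times[0,1]$. Map $(0,1)^{D-1}\times(\frac12,\frac34)$ onto $(1-c_0,1)^{D-1}\times(\frac14,\frac12)$ by an increasing affine map in each coordinate. Call the images of our boxes $E'_1,\dots,E'_H$, and denote their common volume by $3p$. Shrink the original boxes to boxes $E_1,\dots,E_H$ of volume $p$. All $2H$ boxes are mutually incomparable, since $U$ is larger and $\xi_D$ is smaller on the images. We have
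\begin{equation}\label{eq:cells}
c/L\le Hp/v\le1,\qquad4np\le k/(\Lambda L^D)\le1 .
\end{equation}

Call $E_a\cup E'_a$ \emph{cell $a$}. The \emph{top} consists of the points outside the cells that have $\xi_D\ge3/4$ or lie above a point of a cell. The \emph{bottom} consists of all remaining points, and it contains $\{\xi_D\le1/4\}$. The top is an upper set and the bottom is a lower set.

Now fix an integer $Q$ and local models $\theta_1,\dots,\theta_H$, each null or equal to $\theta_*$. On $E_a$, let $W$ be a nondecreasing function of $\xi_D$ whose law is that of $\lceil Q\cdot\text{position}\rceil$ under $\theta_a$, given type $\mathsf e$. Do the same on $E'_a$ with type $\mathsf c$. Put
$$M=\big(a,\ (H-a)(\ell Q+1)+1+W\big)\qquad\text{on cell }a.$$
Put $M=(0,0)$ on the bottom and $M=(H+1,H(\ell Q+1)+1)$ on the top. This is a monotone system of type $(D,s)$, and values of $M$ from different cells are incomparable.

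Let $\mu=0$ at the bottom value and $\mu=1$ at the top value. At a value from cell $a$, let $\mu(x,m)$ be the probability of bit $1$ under $\theta_a$ at the corresponding position. When $\theta_a=\theta_*$, use type $\mathsf e$ for $x<v$ and type $\mathsf c$ for $x\ge v$. This function is nondecreasing in $x$, and in $m$ on the finite support of $M$. Extend it to all $m$ by taking the maximum over support points below $m$, or $0$ if there is none.

The resulting model has $\omega_1=0$. Indeed, within the cells type $\mathsf c$ is at least as likely as type $\mathsf e$ at every position. The top and the bottom each meet $\{U>3u\}$ in volume at least $0.7/4\ge v$.

If all the $\theta_a$ are null, then $H_0$ holds. If $H_*$ of them equal $\theta_*$, then \eqref{eq:bit} gives $\delta_u=H_*pt_*/v$. Draw the $\theta_a$ independently, from $\Pi_0$ under the null prior and from $\Pi_1$ under the alternative prior. Under the latter, Hoeffding's inequality gives $H_*\ge H/2$ with probability at least $1-e^{-H/18}$. In that case $\delta_u\ge c/(L\ell^3)$ by \eqref{eq:cells}.

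\subsection{Reduction to Ranks}

The \emph{record} of the sample lists, for each observation, its region (top, bottom, some $E_a$ or some $E'_a$), its bit, and the rank of its second mediator, with ties. There are finitely many records. Given the record and the values of the second mediator, the law of the remaining data depends only on the record. This is because, on each box, $U$ does not depend on $\xi_D$.

Fix a test $\phi$ and $\epsilon>0$. For a record with $j$ distinct values of the second mediator, and for a set $A$ of $j$ positive integers, let $\overline\phi(A)$ be the conditional mean of $\phi$ when these values are the elements of $A$. Colour $A$ by $\lfloor\overline\phi(A)/\epsilon\rfloor$. Applying the infinite Ramsey theorem to each record in turn gives an infinite set of integers on which all these colourings are constant.

Map the second mediator into this set by a fixed strictly increasing function. The transformed models stay in $\mathcal P$ and have the same effects. Under each of them, $\E\phi$ is within $\epsilon$ of the mean of one fixed $[0,1]$-valued function of the record.

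Except with probability at most $n^2/Q$, rounding creates no tie between positive positions. The record is then determined by the allocation of the observations to the cells, the top and the bottom, together with the patterns in the cells. The allocation has the same law under both priors. By Lemma~\ref{lem:chain}, so do the patterns, given any allocation with at most $\ell$ observations per cell. Some cell receives more than $\ell$ observations with probability at most $H(4np)^{\ell+1}/(\ell+1)!$. Letting $Q\to\infty$ and $\epsilon\to0$, we conclude that
\begin{equation}\label{eq:final}
\mathcal R\left(\mathcal P,\frac{c}{L\ell^3}\right)\ge1-e^{-H/18}-\frac{H(4np)^{\ell+1}}{(\ell+1)!}.
\end{equation}

By \eqref{eq:cells}, the last term is at most $4k/(\ell+1)!$, which tends to $0$ for $\ell=\lceil\log k\rceil$. Since $H\to\infty$ and $1/L\ge\frac12\min\{1,(\Lambda/k)^{1/D}\}$, the first claim of (ii) follows.

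Finally, let $k\le(\log n)^\gamma$ with $\gamma<s-1$. Then $k\le C\Lambda^{\gamma/(s-1)}$, so eventually $L=1$ and $H=\Lambda$. The last term of \eqref{eq:final} is at most $\Lambda(k/\Lambda)^{\ell+1}$. This tends to $0$ for a sufficiently large fixed $\ell$, which proves the second claim with $\tau=c/\ell^3$. \qed

\end{document}
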